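# The crossover to Wigner–Dyson statistics from an arbitrary spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the energy levels of an arbitrary self-adjoint matrix perturbed by a Gaussian one and, more generally, Dyson's Brownian motion with any $\beta>0$ and any initial spectrum. To each energy of positive Pastur density we attach one explicit number $\Lambda$, which extends the renormalized coupling constant of the Rosenzweig–Porter model. We prove that the local statistics converge in law to the $\mathrm{Sine}_\beta$ process whenever $\Lambda\to\infty$, with no other hypothesis on the spectrum, the perturbation strength or the matrix size. For bounded $A$, it follows that all but a vanishing fraction of the levels of $A+\lambda G/N$ have Wigner–Dyson spacings as soon as $\lambda$ and $N$ diverge, however slowly. We also treat the infinite system, defined as the limit of finite ones. Its spacings relax to those of $\mathrm{Sine}_\beta$ from every configuration with a finite positive asymptotic density, hence from every stationary ergodic point process of finite positive intensity.

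## 1 Introduction

The local fluctuations of quantum spectra are believed to fall into two main classes. Classically chaotic systems follow the Wigner–Dyson statistics of random matrices [1], and generic integrable systems follow Poisson statistics [2]. The standard model of the passage from one to the other is the ensemble of $N\times N$ matrices of Rosenzweig and Porter [3],
$$H=A+\frac{\lambda}{N}\,G,\tag{1.1}$$
where $G$ belongs to a Gaussian ensemble with off-diagonal entries of unit variance.

Datta and Kunz [4] took $A$ diagonal, with independent entries of density $\nu$. They found that, for fixed $\lambda$ and $N\to\infty$, all correlations at energy $E$ depend on the single constant $\lambda\nu(E)$. The unitary two-point function is given in [5]. For $\lambda\sim\sqrt N$ they recovered Wigner–Dyson statistics, which Brézin and Hikami [6] had obtained for fixed $A$ in the unitary case. They cautioned that such a statement should be expected only for typical $A$.

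The spectrum of a given physical system, however, is not a random sample. It may be close to a lattice, or highly degenerate, or clustered on many scales, and usually little is known about it beyond its mean density. This raises three questions. Does one coupling constant still govern the onset of Wigner–Dyson statistics? Is the crossover determined by the local statistics of $A$? Does it always end at the Wigner–Dyson law?

These are questions about the relaxation of Dyson's Brownian motion [7], on which much is known. For $\beta=2$ there are determinantal formulae [8, 9]. The dynamical approach of Erdős, Schlein and Yau [10] led to the theorems of Landon and Yau [11] and of Landon, Sosoe and Yau [12]. These require two-sided bounds on the initial density over a range of scales, and a time exceeding the microscopic one by a power of $N$, which means $\lambda\ge N^\epsilon$ in (1.1).

Infinite systems were constructed by Osada [13], Katori and Tanemura [14], Tsai [15], and Assiotis and Li [16]. Relaxation to the sine process is proved in [14, 16] for $\beta=2$ and explicit classes of initial configurations.

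In this paper we answer the three questions for every $\beta>0$.

In Section 2 we define a coupling constant $\Lambda(E)$ for an arbitrary finite spectrum, at each energy of positive Pastur density. We show that the spacings near $E$ are within $C\Lambda^{-1/20}$ of those of $\mathrm{Sine}_\beta$, outside an event of probability $C\Lambda^{-1/20}$, where $C$ depends only on $\beta$. The point process at the fixed energy $E$ also converges in law when $\Lambda\to\infty$.

In Section 3 we bound the number of levels at which $\Lambda$ is not large. For bounded $A$ they form a vanishing fraction once $\lambda,N\to\infty$. Thus no bounded spectrum needs a perturbation of larger order than the Poisson spectrum does.

In Section 4 we let $N\to\infty$ at fixed coupling. We assume that the unperturbed local statistics exist and have finite positive mean spacing in each ergodic component. They then determine the crossover statistics, through a semigroup. Every orbit converges to a mixture of dilates of the $\mathrm{Sine}_\beta$ spacing law, and these mixtures are exactly the fixed points. Relaxation also holds for each individual configuration with a finite positive density.

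Our statements concern convergence in law, not convergence of correlation functions, and we have not optimized the exponent $1/20$.

Several of our tools come from earlier work. We follow the Green's function along characteristics, as in [17, 18]. We drive two systems by the same noise, as in [19, 12], where a mesoscopic Gaussian shift is also used to reach a fixed energy. The passage from local averages to individual levels is inspired by Bourgade's maximum principle [20]. The monotonicity of the spacings is due to Tsai [15].

Two further estimates remove the usual hypotheses. The first shows that the quantity defining $\Lambda$ is almost a supermartingale along a characteristic, which eliminates $N$ from all error terms. The second is an energy inequality for the difference of two systems which needs no level repulsion, and so remains valid when levels collide. The published results that we use are stated in Appendix A.

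## 2 Level statistics for finite matrix size

### 2.1 The renormalized coupling constant

Fix $\beta>0$ and put $\sigma^2=2/\beta$. Constants $c,C$ depend only on $\beta$, and on a test function when one is present. Let $B_j(s)$, $j\in\mathbb Z$, $s\in\mathbb R$, be independent Brownian motions. Given $a_1\le\dots\le a_N$, let $x_1\le\dots\le x_N$ solve
$$dx_j=\sigma\,dB_j+\sum_{l\ne j}\frac{ds}{x_j-x_l},\qquad x_j(0)=a_j.\tag{2.1}$$
For $\beta=1,2,4$, $x(t)$ has the law of the spectrum of $A+\sqrt t\,G$, where $A$ has eigenvalues $a_j$. The model (1.1) corresponds to $t=\lambda^2/N^2$.

Let $m_0(\omega)=\sum_j(a_j-\omega)^{-1}$. For real $E$, Pastur's equation [21]
$$\omega-t\,m_0(\omega)=E\tag{2.2}$$
has at most one solution $\omega_*$ in the upper half-plane. The Pastur density is $\rho(E)=\operatorname{Im}\omega_*/(\pi t)$, or zero if there is no solution. Its total mass is $N$, and we write $\mathcal N(E)=\int_{-\infty}^E\rho$. Where $\rho>0$, we define
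$$\Lambda(E)^2=t\,\rho(E)^2\,\big|1-t\,m_0'(\omega_*)\big|.\tag{2.3}$$

Two examples explain this definition. For independent $a_j$ with a smooth density $\nu$, and $1\ll\lambda\ll\sqrt N$, the last factor is close to one and $\Lambda\approx\lambda\nu(E)$, the constant of [4]. For $A=0$ and $E=2\sqrt{Nt}\cos\theta$ one finds
$$\Lambda^2=2\pi^{-2}N\sin^3\theta.\tag{2.4}$$
This is comparable to the number of levels between $E$ and the nearer edge. The last factor in (2.3) therefore cannot be omitted, since $t\rho^2$ diverges even among the extreme levels.

We normalize $\mathrm{Sine}_\beta$ to have unit intensity. Its *Palm sequence* is the process seen from a typical point, labelled increasingly, with the point of label $0$ at the origin.

**Theorem 1.** *There is a measurable function $X=(X_j)_{j\in\mathbb Z}$ of the Brownian motions, distributed as the Palm sequence of $\mathrm{Sine}_\beta$, with the following properties. Let $N$, $a$ and $t>0$ be arbitrary, and let $\rho=\rho(E)>0$ and $\Lambda=\Lambda(E)$.*

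*(a) Suppose that $\Lambda\ge C$ and that the label $k$ satisfies $|k-\mathcal N(E)|\le1$. Put $\tilde B_j(s)=\rho\,[B_{k+j}(t+s/\rho^2)-B_{k+j}(t)]$. With probability at least $1-C\Lambda^{-1/20}$,*
$$\max_{|j|\le\sqrt\Lambda/4}\big|\rho\,\big(x_{k+j}(t)-x_k(t)\big)-X_j(\tilde B)\big|\le C\Lambda^{-1/20}.\tag{2.5}$$

*(b) Along any sequence of data $(N,a,t,E)$ with $\Lambda\to\infty$, the point process $\sum_j\delta_{\rho(x_j(t)-E)}$ converges in law to $\mathrm{Sine}_\beta$.*

The rest of this section is devoted to the proof.

### 2.2 The Green's function along a characteristic

For $z=u+i\eta$ with $\eta>0$, put
$$r_j=\frac1{x_j-z},\qquad \Phi=\sum_j\log(x_j-z),\qquad S=-\Phi'=\sum_jr_j,$$
using the principal logarithm. A subscript on $\Phi$, $S$ and similar quantities denotes the time. With $\kappa=\frac12-\frac1\beta$, Itô's formula and symmetrization of the drift give
$$\begin{aligned}d\Phi&=(-\tfrac12S^2+\kappa S')\,ds+\sigma\sum_jr_j\,dB_j,\\ dS&=(SS'-\kappa S'')\,ds-\sigma\sum_jr_j^2\,dB_j.\end{aligned}\tag{2.6}$$

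The error terms are usually estimated by $P=\sum_j|r_j|^2=\operatorname{Im}S/\eta$. We use instead
$$D=P-S'=-2i\eta\sum_jr_j^2\bar r_j,\qquad W=\eta^2D.$$
The imaginary part of (2.2) says that $P_0(\omega_*)=1/t$. Hence $|W_0(\omega_*)|=\pi^2\Lambda^2$.

From $r_j-\bar r_j=2i\eta|r_j|^2$ we obtain
$$\operatorname{Re}D=2\sum_j(\operatorname{Im}r_j)^2=2\eta^2\sum_j|r_j|^4,\qquad \eta|S''|\le3|D|,\qquad |D|\le2P.\tag{2.7}$$
Since $|r_j|\le1/\eta$, differentiation of $W=-2i\eta^3\sum_j r_j^2\bar r_j$ then gives
$$\eta|\nabla_zW|+\eta^2|\partial_u^2W|+\eta\sum_j|\partial_{x_j}W|\le C|W|.\tag{2.8}$$

Fix $\omega$ in the upper half-plane. Put $m=m_0(\omega)$, $b=\operatorname{Im}m$, $z_s=\omega-sm$ and $\eta_s=\operatorname{Im}z_s$, and define
$$Y_s=\eta_s\big(S_s(z_s)-m\big),\qquad Z_s=\operatorname{Im}\big[\Phi_s(z_s)-\Phi_0(\omega)-\tfrac s2m^2\big].$$

**Lemma 1.** *Let $\varphi\ge C$ and $|W_0(\omega)|\le e^{\sqrt\varphi}$. With probability at least $1-Ce^{-\sqrt\varphi}$, we have $|Y_s|,|Z_s|\le\varphi$ for all $s\ge0$ such that $b\eta_s\ge\varphi^2$.*

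*Proof.* On this time interval $\int\eta_s^{-2}ds\le\varphi^{-2}$. We stop the process when $|Y|$ reaches $\varphi$ or $|W_s(z_s)|$ reaches $e^{2\sqrt\varphi}$.

Let $\mathcal T=S\partial_z+\bar S\partial_{\bar z}$. By (2.6), at fixed $z$ the drifts of $P$ and $S'$ are
$$\mathcal TP+P^2-\kappa\partial_u^2P\qquad\text{and}\qquad\mathcal TS'+S'^2-\kappa\partial_u^2S'.$$
Since $P^2-S'^2=D(2P-D)$ and $\mathcal T\eta^2=2P\eta^2$, the drift of $W$ is
$$\mathcal TW-DW-\kappa\partial_u^2W.$$
Along $z_s$, the coefficient $S$ in $\mathcal T$ is replaced by $S-m=Y/\eta$. By (2.8) and $\operatorname{Re}D\ge0$, the drift of $|W|^2$ is therefore at most $C\varphi\eta^{-2}|W|^2$. The maximal inequality for supermartingales shows that $|W|$ reaches its threshold with probability at most $Ce^{-2\sqrt\varphi}$.

Before stopping, $\operatorname{Im}S\le2b$, so that $|D|\le\min(4b/\eta,\ e^{2\sqrt\varphi}/\eta^2)$. In the variable $y=b\eta$ this gives
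$$\int|D|\,ds\le\int_1^\infty\min\Big(\frac4y,\frac{e^{2\sqrt\varphi}}{y^2}\Big)dy\le C\sqrt\varphi.\tag{2.9}$$

Next, (2.6) and the relation $b=P\eta-\operatorname{Im}Y/\eta$ give
$$dY=\Big(-DY+\frac{Y\operatorname{Im}Y}{\eta^2}-\kappa\eta S''\Big)ds-\sigma\eta\sum_jr_j^2\,dB_j,$$
$$dZ=-\operatorname{Im}\Big(\frac{Y^2}{2\eta^2}+\kappa D\Big)ds+\sigma\sum_j\operatorname{Im}r_j\,dB_j,$$
with $Y_0=Z_0=0$. By (2.7), the drift of each of $(1+|Y|^2)^{1/2}$, $Z$ and $-Z$ is at most $\varphi^2\eta^{-2}+C|D|$, and its quadratic variation has rate at most $C|D|$. By (2.9), both integrate to at most $C\sqrt\varphi$. The exponential martingale inequality shows that any of these three processes reaches $\varphi$ with probability at most $Ce^{-c\varphi^{3/2}}$. ∎

### 2.3 The rescaled system

Let $k$ be as in Theorem 1(a), and put $v=-\operatorname{Re}m_0(\omega_*)/\rho$. For $s\le0$ define
$$\tilde x_j(s)=\rho\,\big[x_{k+j}(t+s/\rho^2)-E\big]-vs.$$
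This *rescaled system* solves (2.1) with noise $\tilde B$ and an additional drift $-v$. The number of its labels $j\le0$ is $k$. We measure its displacement from the lattice $\mathbb Z$ by the harmonic function
$$h_s(z)=\frac1\pi\operatorname{Im}\Big[\sum_j\log(\tilde x_j(s)-z)+(i\pi-v)z\Big]+k.\tag{2.10}$$

**Lemma 2.** *Let $R\ge C$, $K=R^{1/40}$ and $R\le\Lambda\le2R$. With probability at least $1-K^{-2}$,*
$$|h_s(z)|\le K/3\qquad\text{for all }-R\le s\le0,\quad |z|\le R,\quad\operatorname{Im}z\ge K.$$

*Proof.* Scaling and translation preserve (2.1) and $\Lambda$, so we may take $\rho=1$ and $E=0$. Then $m_*:=m_0(\omega_*)=i\pi-v$ and $\omega_*=tm_*$. The number $\chi=1-tm_0'(\omega_*)$ has modulus $\Lambda^2/t\le2$. In particular $t\ge R$.

On the disc $|\omega-\omega_*|\le\pi t/2$, (2.7) and (2.8) give
$$|m_0'|\le C/t,\qquad|m_0''|\le C|\chi|/t^2,\qquad|W_0|\le C\Lambda^2.$$
For the second bound, use (2.7) at the centre and $|m_0'''|\le C\sum_j|a_j-\omega_*|^{-4}\le C|\chi|/t^3$ on the disc.

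The points $\omega=\omega_*+w/\chi$ with $|w|\le5R$ lie in this disc. Let $m=m_0(\omega)$, and let $\zeta_s=\omega-(t+s)m$ be the characteristic at time $t+s$. For $-R\le s\le0$, the bounds above give $\partial_wm=O(R^{-2})$ and $\partial_w\zeta_s=1+O(1/R)$. At $w=0$ we have $\zeta_s=-sm_*$. Hence
$$m=m_*+O(1/R),\qquad\zeta_s-vs=w-i\pi s+O(1).\tag{2.11}$$

Consider
$$\Psi=\Phi_0(\omega)+\tfrac{t+s}2m^2+m_*\zeta_s+\tfrac s2m_*^2.$$
At $w=0$ its imaginary part is $-\pi\mathcal N(E)$, by (A.2). Also $\partial_w\Psi=(m_*-m)\partial_w\zeta_s=O(1/R)$. Therefore
$$\pi h_s(\zeta_s-vs)=Z_{t+s}+\operatorname{Im}\Psi+\pi k=Z_{t+s}+O(1).$$

Apply Lemma 1 with $\varphi=\sqrt K$ to the $O(R^2)$ points $w\in\mathbb Z+i\mathbb Z$ with $|w|\le5R$. The total probability of failure is less than $K^{-2}$.

By (2.11), each $z$ in the statement lies within $O(1)$ of one of the points $\zeta_s-vs$, and $b\eta\ge\varphi^2$ there. At that point $|h_s|\le C\sqrt K$, $|S-m_*|\le C$ and $P\le C/K$. Within distance $O(1)$ we still have $|S'|\le P\le C/K$, so $\pi|\nabla h_s|=|S-m_*|\le C$. Thus $|h_s(z)|\le C\sqrt K\le K/3$. ∎

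For the rest of Section 2 all systems are rescaled, and we drop the tildes. We call a system *flat* at time $s$ if $|h_s|\le K$ on $\{|z|\le R,\ \operatorname{Im}z\ge K\}$. We record the consequences of flatness.

Put $\Delta=S+v-i\pi$. Interior estimates for harmonic functions give
$$|\Delta|\le CK/\eta,\qquad|\Delta'|\le CK/\eta^2\qquad(|z|\le R/2,\ \eta\ge2K).\tag{2.12}$$
Let
$$\Theta(y)=\frac12+\frac1\pi\Big(\arctan y+\frac y{1+y^2}\Big),\qquad\Theta'(y)=\frac2{\pi(1+y^2)^2}.$$
Then $|\Theta(y)-\mathbf 1_{y>0}|\le C(1+|y|)^{-3}$, and differentiation of (2.10) gives
$$(1-\eta\partial_\eta)h(u+i\eta)=u+\sum_j\Big[\mathbf 1_{j\le0}-\Theta\Big(\frac{u-x_j}\eta\Big)\Big].\tag{2.13}$$

Take $\eta=2K$ and $|u|\le R/3$. The left side is $O(K)$, and replacing $\Theta$ by the step function costs $C\eta\operatorname{Im}S\le CK$. So the number of levels below $u$ is $k+u+O(K)$. All labels $|j|\le R/4$ therefore exist. We call them *near* and the others *far*. Using also (2.12) at $iR/2$, we get
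$$|x_j-j|\le CK\ \text{ (near)},\qquad|x_j|\ge R/5\ \text{ (far)},\qquad\sum_{\rm far}x_j^{-2}\le C/R.\tag{2.14}$$

Finally, along a line $z_s=w-i\pi s$, equation (2.6) with the additional drift $-v$ becomes
$$\pi\,dh_s(z_s)=\operatorname{Im}\big(-\tfrac12\Delta^2+\kappa\Delta'\big)ds+\sigma\sum_j\operatorname{Im}r_j\,dB_j.\tag{2.15}$$

### 2.4 Two systems driven by the same noise

We use the scales
$$\ell=K^5,\qquad L=K^{20},\qquad T=K^{25},\qquad R=K^{40},$$
and write $\xi^x=h^x_{-T}(i\pi T)$ for a system $x$.

**Lemma 3.** *Let $x,y$ be rescaled systems, possibly with different sizes and velocities, and with labels fixed by time $-T$. Suppose that on $[-T,0]$ equal labels are driven by the same Brownian motion of a common filtration. Suppose also that both systems are flat throughout $[-T,0]$ with probability at least $1-2K^{-2}$. Then, with probability at least $1-CK^{-2}$,*
$$|x_j(0)-y_j(0)-(\xi^x-\xi^y)|\le2K^{-2}\qquad\text{for }|j|\le L/4.$$

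*Proof.* We stop all processes when flatness fails. Put $\xi=\xi^x-\xi^y$, and $e_j=x_j-y_j-\xi$ for near $j$, so that $|e_j|\le CK$.

*Step 1: local averages.* Let $w\in\mathbb Z+i\mathbb Z$ with $|w|\le6L$. We follow $h^x-h^y$ along $z_s=w-i\pi s$ from time $-T$, as long as $s\le0$ and $\eta\ge\ell/3$.

By (2.12), its initial value is $\xi+O(KL/T)$. The drift in (2.15) is $O(K^2/\eta^2)$, which integrates to $O(K^2/\ell)$. Because the noise is shared, (2.14) bounds the rate of the quadratic variation by
$$C\sum_{\rm near}\frac{K^2}{|j-z|^4}+\frac CR\le\frac{CK^2}{\eta^3}+\frac CR.$$
This integrates to at most $CK^2/\ell^2$. So, outside an event of probability $CL^2e^{-cK^2}$, all these martingales stay within $K^2/\ell=K^{-3}$ of zero.

Interpolating between the lines with (2.12), we obtain $|h^x_s-h^y_s-\xi|\le CK^{-3}$. This holds for $-L\le s\le0$, on the discs of radius $\ell/2$ about the points $j+i\ell$ with $|j|\le2L$. By harmonicity the same bound holds at their centres after applying $1-\eta\partial_\eta$.

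Now subtract the two identities (2.13). Far labels contribute $O(\ell^3/R^2)$. For near labels, Taylor expansion and $|\Theta''|\le C\Theta'$ give $\sum_lp_{jl}(x_l-y_l)+O(K^2/\ell)$, where
$$p_{jl}=\ell^{-1}\Theta'\big((j-l)/\ell\big),\qquad\sum_{l\ \rm near}p_{jl}=1+O(1/\ell).$$
Consequently
$$\Big|\sum_{l\ \rm near}p_{jl}\,e_l(s)\Big|\le CK^{-3}\qquad(|j|\le2L,\ -L\le s\le0).\tag{2.16}$$
From time $-L$ on, we also stop when (2.16) fails. Sums now run over near labels unless otherwise marked.

*Step 2: a barrier.* Let $\psi(y)=K^2\psi_0(y/L)$, where $\psi_0$ is smooth with values in $[0,1]$, vanishes on $[-\frac12,\frac12]$, and equals one outside $[-1,1]$. With $\gamma=K^2/L$ we have $|\psi'|\le C\gamma$ and $|\psi''|\le C\gamma/L$. Put
$$f_j=e_j-K^{-2}-\psi(y_j),\qquad\mathcal E=\tfrac12\sum_j(f_j^+)^2.$$
The positive part $f_j^+$ vanishes for $|j|>2L$.

For $|j|\le2L$, the force of the far levels almost cancels the drift $-v$:
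$$\sum_{l\ \rm far}\frac1{x_j-x_l}-v=O(K/L+L/R)=O(\gamma).$$
Indeed, $\operatorname{Re}S(iL)+v=O(K/L)$ by (2.12). The near part of $\operatorname{Re}S(iL)$ is $O(K/L)$, by (2.14) and symmetry. Moving the argument of the far part from $iL$ to $x_j$ costs $O(L/R)$. The same holds for $y$.

Let $q_{jl}=1+(\psi(y_j)-\psi(y_l))/(y_j-y_l)$. Then
$$\frac{|1+\psi'(y_j)-q_{jl}|}{|y_j-y_l|}\le\frac{C\gamma}{L+|y_j-y_l|}.$$
Hence, for $|j|\le2L$, the drift of $f_j$ is
$$\sum_{l\ne j}J_{jl}+O(\gamma\log R),\qquad J_{jl}=\frac1{x_j-x_l}-\frac{q_{jl}}{y_j-y_l}=-J_{lj}.$$
Its martingale part is $-\sigma\psi'(y_j)\,dB_j$. Itô's formula applies to $(f^+)^2$, whose derivative is Lipschitz. It shows that the drift of $\mathcal E$ is at most
$$\sum_{j>l}(f_j^+-f_l^+)J_{jl}+C\gamma\log R\sum_jf_j^++CL\gamma^2.\tag{2.17}$$

*Step 3: the singular terms.* For $j>l$ put $d=x_j-x_l$ and $d'=y_j-y_l$, which are positive at almost all times. Put $\delta=|f_j^+-f_l^+|\le|f_j-f_l|$. Since $f_j-f_l=d-q_{jl}d'$, we have
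$$J_{jl}=-\frac{f_j-f_l}{dd'}+(1-q_{jl})\frac{d+d'}{dd'}.$$
Therefore
$$(f_j^+-f_l^+)J_{jl}\le-\frac{\delta\,|f_j-f_l|}{dd'}+C\gamma\delta\,\frac{d+d'}{dd'}.\tag{2.18}$$

If $j-l>\ell$, the last term is at most $C\gamma(f_j^++f_l^+)/(j-l)$. These terms sum to at most $C\gamma\log R\sum_jf_j^+$.

There are at most $CL\ell$ other pairs with $\delta\ne0$. For each of them, either the last term of (2.18) is absorbed by half of the negative term, or $|f_j-f_l|\le C\gamma(d+d')$. In the second case $|d-d'|\le C\gamma(d+d')$, so $d$ and $d'$ are comparable. The last term is then at most $C\gamma^2$, however small $d$ and $d'$ may be.

It remains to use the other half of the negative terms. By (2.14), $1/(dd')\ge c\,p_{jl}/\ell$. By (2.16) and $\psi\ge0$, we have $\sum_lp_{jl}f_l\le-K^{-2}/2$ for $|j|\le2L$. Hence
$$\sum_{j>l}p_{jl}(f_j^+-f_l^+)(f_j-f_l)=\sum_jf_j^+\sum_lp_{jl}(f_j-f_l)\ge\mathcal E+\frac1{2K^2}\sum_jf_j^+.$$
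Since $\gamma\log R\ll K^{-2}/\ell$, the terms linear in $f^+$ are absorbed. So (2.17) is at most
$$-\frac c\ell\,\mathcal E+CL\ell\gamma^2.$$

Initially $\mathcal E(-L)\le CLK^2$. Integrating with the factor $e^{cs/\ell}$, we get
$$\mathbb E\big[\mathcal E(0);\ \text{no stopping}\big]\le CLK^2e^{-cL/\ell}+CL\ell^2\gamma^2\le CK^{-6}.$$
By Markov's inequality, $\max_jf_j(0)\le K^{-2}$ outside an event of probability $CK^{-2}$. For $|j|\le L/4$ we have $\psi(y_j)=0$, so $e_j(0)\le2K^{-2}$. Exchanging $x$ and $y$ completes the proof. ∎

### 2.5 The spacings

We now prove Theorem 1(a). As reference system $y^{(p)}$ we take the rescaled system with $a=0$, $N=2\cdot4^p$, $E=0$ and $k=N/2$. At time zero it is a Gaussian $\beta$-ensemble. By (2.4) its coupling constant is $\Lambda_p=2^{p+1}/\pi$. We drive all these systems by the same Brownian motions.

Apply Lemmas 2 and 3 to $y^{(p)}$ and $y^{(p+1)}$, with $R=\Lambda_p$. The errors and the failure probabilities are $O(\Lambda_p^{-1/20})$, and these are summable. Hence
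$$X_j=\lim_{p\to\infty}\big(y^{(p)}_j(0)-y^{(p)}_0(0)\big)$$
exists almost surely, and (2.5) holds for $y^{(p)}$. For a general system, choose $p$ with $\Lambda\le\Lambda_p<2\Lambda$ and compare with $y^{(p)}$, taking $R=\Lambda$. This proves (2.5).

It remains to identify the law of $X$. Apply (2.5) to the reference systems with $k=N/2+1$ and let $p\to\infty$. We find that shifting the labels of the Brownian motions replaces $X_j$ by $X_{j+1}-X_1$. The spacings of $X$ are thus a shift-equivariant function of independent, identically distributed variables, so they are stationary and ergodic. By (2.14) and (2.5), $X_j/j\to1$ in probability, so their mean is one.

Let $F(x)=\exp(-\sum_j\phi(x_j))$, with $0\le\phi\in C_c^1(\mathbb R)$. Such functionals determine convergence in law of point processes. By (2.14), a unit interval in the near region of a flat system contains at most $CK$ levels. Moving every level by $O(K^{-2})$ therefore changes $F$ by $O(1/K)$.

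Take $R=\Lambda_p$. Since $|y^{(p)}_0(0)|\le CK$ on the event of flatness, we have, with probability tending to one,
$$K^{-2}\int_0^{K^2}F\big(y^{(p)}(0)-u\big)\,du=K^{-2}\int_0^{K^2}F(X-u)\,du+O(1/K).$$
Take expectations and let $p\to\infty$. The theorem of Valkó and Virág on the left, and the ergodic theorem on the right, give
$$\mathbb E\,F(\mathrm{Sine}_\beta)=\mathbb E\int_0^{X_1}F(X-u)\,du.$$
As $\mathrm{Sine}_\beta$ has no multiple points, neither has $X$, by ergodicity. The identity is then the Palm inversion formula, and $X$ is the Palm sequence. ∎

### 2.6 The statistics at a fixed energy

To prove Theorem 1(b), take $R=\Lambda$ and $y=y^{(p)}$ with $\Lambda\le\Lambda_p<2\Lambda$. This time we run $x$ up to time $-T$ with noise independent of that of $y$.

Apply (2.15) to $x$ along $z_s=-i\pi s$ for $-KT\le s\le-T$, stopping if flatness fails. On the event of flatness,
$$\xi^x=\xi'+M+O(K^2/T),\qquad\xi'=h^x_{-KT}(i\pi KT),$$
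where $M$ is the martingale increment. By (2.7) and (2.12), its quadratic variation is
$$\frac{\sigma^2}{2\pi^2}\int_{-KT}^{-T}\operatorname{Re}D\,ds=V+O(K/T),\qquad V=\frac{\log K}{\pi^2\beta}.$$
By the Dambis–Dubins–Schwarz theorem, $M=\sqrt V\,\mathsf g+O(K^{-2})$ with probability tending to one. Here $\mathsf g$ is a standard Gaussian variable independent of $(\xi',y)$.

At time $-T$, add the integer $\lfloor\xi'\rfloor$ to all labels of $x$. This subtracts the same integer from $h^x$, so by Lemma 2 the relabelled system is still flat with probability at least $1-K^{-2}$. From then on, drive it by the noise of $y$. This does not change the law of its set of levels.

By Lemma 3, with probability tending to one,
$$x_j(0)=y_j(0)-\xi^y+\big(\xi'-\lfloor\xi'\rfloor\big)+\sqrt V\,\mathsf g+O(K^{-2}),\qquad|j|\le L/4.$$
The other labels do not contribute to $F$. A shift by at most one changes the law of $\sqrt V\,\mathsf g$ by $O(V^{-1/2})$ in total variation. Hence
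$$\mathbb E\,F(x(0))=\mathbb E\,F\big(y(0)-\xi^y+\sqrt V\,\mathsf g\big)+o(1).$$
The expectation on the right depends on $x$ only through $R$. Applying the same identity to a copy of $y$, with the same $R$, we obtain $\mathbb EF(x(0))-\mathbb EF(y(0))\to0$. Since $y(0)$ converges in law to $\mathrm{Sine}_\beta$, so does $x(0)$. ∎

## 3 The number of exceptional levels

For particular $A$ there are energies, such as edges, at which $\Lambda$ stays bounded. We now show that they carry few levels. Call a label $k$ *$M$-exceptional* if there is no $E$ with $\rho(E)>0$, $|k-\mathcal N(E)|\le1$ and $\Lambda(E)\ge M$.

**Theorem 2.** *For all $N$, $a$, $t>0$ and $M>0$, the number of $M$-exceptional labels is at most*
$$3M\Big(\frac{a_N-a_1}{\sqrt t}+4\sqrt N\Big).$$

In the model (1.1), their proportion is at most $6M\|A\|/\lambda+12M/\sqrt N$. Suppose that $\|A\|$ is bounded and $\lambda,N\to\infty$, and let $M\to\infty$ slowly. Theorem 1 then gives Wigner–Dyson spacings, in units of $1/\rho$, around all but $o(N)$ levels. The condition $\lambda\to\infty$ cannot be dropped, in view of the crossover statistics of [4, 5].

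*Proof.* As $E$ varies, $\omega_*=u+i\Gamma(u)$ moves along the curve (A.1). Where $\Gamma(u)>0$, the distance from $u$ to the $a_j$ is at most $\sqrt{Nt}$. By the Cauchy–Schwarz inequality, so is $|E-u|$. Thus $u$ and $E$ each range within an interval of length $\mathcal D=a_N-a_1+4\sqrt{Nt}$.

Differentiating (2.2), we find
$$\rho\,dE=\pi\Lambda^2\,\frac{|d\omega_*|}{\Gamma}.\tag{3.1}$$
So $\pi\Lambda^2$ is the number of levels per unit hyperbolic length of the curve. We estimate this length above a height $\eta_0>0$.

Let $q=\max(\Gamma^2,\eta_0^2)$. The epigraph of $u^2+q(u)$ is
$$\Big\{(u,p):\ p\ge u^2+\eta_0^2,\quad t\sum_j\frac1{a_j^2-2a_ju+p}\le1\Big\},$$
which is convex. Hence $q''\ge-2$ as a measure. Since $q=\eta_0^2$ outside an interval of length $\mathcal D$, integration by parts gives
$$\int\frac{q'^2}{q^2}\,du=\int\Big(\frac1q-\frac1{\eta_0^2}\Big)q''(du)\le\frac{2\mathcal D}{\eta_0^2}.$$
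By the Cauchy–Schwarz inequality,
$$\int_{\Gamma>\eta_0}\frac{|d\omega_*|}\Gamma\le\frac{\mathcal D}{\eta_0}+\frac12\int\frac{|q'|}q\,du\le\frac{2\mathcal D}{\eta_0}.$$

Where $\Gamma\le\eta_0$ we have $\rho\le\eta_0/(\pi t)$. With (3.1) and the choice $\eta_0=\pi M\sqrt t$, this yields
$$\int_{\Lambda<M}\rho\,dE\le\frac{2\pi M^2\mathcal D}{\eta_0}+\frac{\eta_0\mathcal D}{\pi t}=\frac{3M\mathcal D}{\sqrt t}.$$
Each exceptional label $k$ contributes to this integral the set $\{k-1<\mathcal N(E)<k\}$, which has mass one. These sets are disjoint. ∎

## 4 The crossover in the limit of infinite matrix size

For a general infinite configuration the force on a level may diverge, so we work with the spacings $g_j=x_{j+1}-x_j$. Given a nondecreasing sequence $(a_j)_{j\in\mathbb Z}$, let $g^n(t)$ be the spacings of the system (2.1) on the labels $|j|\le n$. By Appendix B they decrease with $n$. We define the infinite system by
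$$g_j(t)=\lim_{n\to\infty}g^n_j(t).\tag{4.1}$$
By the same monotonicity, every exhaustion of $\mathbb Z$ by intervals gives the same limit. The construction therefore commutes with shifts of the labels.

### 4.1 Relaxation of a single configuration

**Theorem 3.** *Let $\beta>0$, and suppose that $a_j/j\to\bar g\in(0,\infty)$ as $|j|\to\infty$. Then, as $t\to\infty$, the finite-dimensional distributions of $(g_j(t))_{j}$ converge to those of $\big(\bar g\,(X_{j+1}-X_j)\big)_{j}$.*

No rate of convergence of $a_j/j$ is assumed, and the sum $\sum 1/a_j$ need not have a principal value.

*Proof.* By scaling, take $\bar g=1$. The measures $t^{-1}\sum_j\delta_{a_j/t}$ converge vaguely to Lebesgue measure, and $\#\{j:|a_j|\le r\}=O(1+r)$. Put $\omega=t(u+i\eta)$ and sum over $|j|\le n$. As $n\to\infty$ and then $t\to\infty$,
$$t\sum_j|a_j-\omega|^{-2}\to\frac\pi\eta,\qquad t\sum_j(a_j-\omega)^{-2}\to0,$$
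$$\frac1t\sum_j\Big[\Theta\Big(\frac{tu-a_j}{t\eta}\Big)-\mathbf 1_{j\le0}\Big]\to u,$$
locally uniformly in $u\in\mathbb R$ and $\eta>0$.

The first sum is strictly decreasing in $\eta$. For $|u|\le1$ it therefore equals one at a unique height $\eta(u)$, which is continuous in $u$ and tends uniformly to $\pi$. By the intermediate value theorem, the third sum vanishes at some point $\omega$ of this curve.

At that point $E=\omega-tm_0(\omega)$ is real. By (A.2), $\mathcal N(E)=n+1$, which is the rank of the label $0$. Moreover $\rho(E)\to1$ and $\Lambda(E)^2/t\to1$. The estimate (2.5) does not depend on the size of the system, so we may let $n\to\infty$ and then $t\to\infty$. ∎

### 4.2 The crossover semigroup and its fixed points

Let $\mathcal P$ be the set of shift-invariant laws on $[0,\infty)^{\mathbb Z}$ under which the mean spacing
$$\bar g=\lim_{n\to\infty}\frac{g_1+\dots+g_n}{n}$$
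lies almost surely in $(0,\infty)$. It contains the Palm spacing law of every stationary point process of finite positive intensity. For $\mu\in\mathcal P$, let $\mathcal C_t\mu$ be the law of (4.1) when the initial spacings have law $\mu$ and are independent of the noise.

Consider a sequence of spectra, deterministic or random, with $N\to\infty$ levels. We say that it has *local statistics* $\mu$ if its spacings, seen from a uniformly chosen label, converge in law to $\mu$.

**Theorem 4.** *Let $\beta>0$ and $\mu\in\mathcal P$.*

*(a) If the initial spectra in (2.1) are independent of the noise and have local statistics $\mu$, then the spectra at time $t$ have local statistics $\mathcal C_t\mu$.*

*(b) The maps $\mathcal C_t$ form a semigroup on $\mathcal P$, and the evolution preserves $\bar g$.*

*(c) As $t\to\infty$, $\mathcal C_t\mu$ converges weakly to the law of $\big(\bar g\,(X_{j+1}-X_j)\big)_j$, with $\bar g$ independent of $X$. The laws of this form are exactly the fixed points of the semigroup in $\mathcal P$.*

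For the model (1.1), if $NA$ has local statistics $\mu\in\mathcal P$, then $NH$ has local statistics $\mathcal C_{\lambda^2}\mu$.

*Proof.* *Upper bound.* Seen from a uniform label, the spacings at time $t$ are bounded above by those of the subsystem on $2n+1$ neighbouring labels. The latter depend continuously on the initial spacings, by Appendix B. The spacings at time $t$ are therefore tight. Any limit point $g'$ can be coupled so that $g'\le g^n(t)$ for every $n$, and hence $g'\le g(t)$.

Also, dividing (B.1) by the length of the block gives
$$\mathbb E\,g_0(t)\le\mathbb E\,g_0(0)\tag{4.2}$$
for every stationary initial law of finite mean.

*Bounded spacings.* Suppose that all initial spacings are at most a constant. By (B.1), those at time $t$ are uniformly integrable. The total width $x_N-x_1$ has positive drift, so $\mathbb Eg_0'\ge\mathbb Eg_0(0)$. Together with $g'\le g(t)$ and (4.2), this forces $g'=g(t)$.

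This proves (a) for bounded spacings. Taking the finite spectra to be samples of the initial law, it also proves equality in (4.2) for every bounded stationary law.

*General spacings.* Let $g^{[M]}(t)\le g(t)$ be the evolution of the spacings $\min(g_j,M)$. In each ergodic component of $\mu$,
$$\mathbb E\,g_0^{[M]}(t)=\mathbb E\min(g_0,M)\uparrow\bar g,\qquad\mathbb E\,g_0(t)\le\bar g<\infty.$$
Hence $g^{[M]}(t)\uparrow g(t)$ almost surely, and $g_0(t)$ has mean $\bar g$ in that component. The product of an ergodic sequence with independent, identically distributed noise is ergodic, so $\bar g$ is preserved.

By monotonicity and the bounded case, any limit point $g'$ stochastically dominates $g^{[M]}(t)$ for every $M$. It is also dominated by $g(t)$. This proves (a). Applying (a) twice, with the Markov property of (2.1), proves (b).

*Long times.* By Birkhoff's theorem, $\mu$-almost every configuration satisfies the hypothesis of Theorem 3. This gives the convergence in (c). A fixed point equals its limit, so it has the stated form.

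Conversely, let $\mu_\beta$ be the spacing law of $X$. Start (2.1) from $N$ consecutive integers and fix $t$. By (a), Theorem 3 and a diagonal argument, there are times $s_N\to\infty$ such that the spectra at both $s_N$ and $s_N+t$ have local statistics $\mu_\beta$. Part (a), applied from time $s_N$, gives $\mathcal C_t\mu_\beta=\mu_\beta$. Dilates are fixed by scaling, and mixtures by linearity. ∎

## Appendix A: Mathematical preliminaries

Besides standard stochastic calculus and ergodic theory, we use the following results.

*Dyson's equation.* For every $\beta>0$ and all ordered initial data, possibly with coincidences, (2.1) has a unique ordered strong solution [22]. Almost surely $\int_0^t|x_j-x_l|^{-1}ds<\infty$ for $j\ne l$. In particular, the levels are distinct at almost all times. For $a=0$, the law of $x(t)$ is the Gaussian $\beta$-ensemble [23], with density proportional to
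$$\prod_{j<l}|x_j-x_l|^\beta\,e^{-\beta\sum_jx_j^2/4t}.$$

*The bulk limit.* Take $t=1$ in this ensemble, and let $N^{1/6}(2\sqrt N-|E_N|)\to\infty$. Valkó and Virág [24] proved that the points
$$(2\pi)^{-1}\sqrt{4N-E_N^2}\,(x_j-E_N)$$
converge in law to $\mathrm{Sine}_\beta$, a simple stationary point process of unit intensity.

*Palm inversion.* The formula $\mathbb EF(\Xi)=\mathbb E\int_0^{X_1}F(X-u)\,du$ is a bijection between two sets of laws [25, Chapter 11]. The first consists of the laws of almost surely nonempty, simple, stationary point processes $\Xi$ of unit intensity. The second consists of the laws of sequences $X$ with $X_0=0$ and stationary positive spacings of mean one.

*The Pastur density.* Let
$$\Gamma(u)=\inf\Big\{\eta>0:\ t\sum_j|a_j-u-i\eta|^{-2}\le1\Big\}.\tag{A.1}$$
Biane [26] proved that $\omega\mapsto z=\omega-tm_0(\omega)$ maps $\{u+i\eta:\eta\ge\Gamma(u)\}$ homeomorphically onto the closed upper half-plane, and conformally in the interior. Moreover $m_0(\omega(z))=\int\rho(x)(x-z)^{-1}dx$.

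It follows that
$$\int\log(x-z)\,\rho(x)\,dx=\Phi_0(\omega)+\tfrac t2\,m_0(\omega)^2,$$
since the two sides have the same derivative and their difference vanishes at infinity. Letting $z\to E$ with $\rho(E)>0$, we obtain
$$\mathcal N(E)=-\frac1\pi\operatorname{Im}\Big[\Phi_0(\omega_*)+\frac t2\,m_0(\omega_*)^2\Big]=\sum_j\Theta\Big(\frac{\operatorname{Re}\omega_*-a_j}{\operatorname{Im}\omega_*}\Big).\tag{A.2}$$

## Appendix B: Monotonicity of the spacings

The comparison of spacings is due to Tsai [15] for $\beta\ge1$. We need a version which allows collisions.

**Lemma 4.** *Let $x$ and $x'$ solve (2.1), with the same noise, on finite intervals of labels $I\supset I'$. Then $\sum_j(g_j-g_j')^+$, summed over the spacings of $I'$, is nonincreasing in time.*

*Proof.* In the system on $I'$, the drift of the $j$-th spacing is
$$b_j(g)=\frac2{g_j}-\sum_{l\ne j,j+1}\frac{g_j}{d_{jl}(d_{jl}+g_j)},$$
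where $d_{jl}$ is the distance from level $l$ to the nearer end of the spacing. Thus $b_j$ is nondecreasing in every other spacing. The sum $\sum_jb_j$ is the drift of the total width. It is a sum of reciprocal distances, so it is nonincreasing in every spacing. The levels of $I\setminus I'$ add only negative terms to the drift of $g_j$.

The differences $g_j-g_j'$ are absolutely continuous. Put $\hat g=\max(g,g')$ componentwise. At almost every time,
$$\frac d{ds}\sum_j(g_j-g_j')^+\le\sum_{g_j>g_j'}\big[b_j(\hat g)-b_j(g')\big]\le\sum_j\big[b_j(\hat g)-b_j(g')\big]\le0.\qquad∎$$

It follows that removing outer levels, or increasing the initial spacings, increases the spacings at all later times. For $I=I'$, the evolution is a contraction in $\ell^1$.

Finally, take for $x'$ a block of $n+1$ levels started at one point, and let $w_n(t)$ be its width. Itô's formula gives $\mathbb E\sum_j(x_j')^2\le Cn^2t$, and then $\mathbb E\sum_j(x_j')^4\le Cn^3t^2$, when that point is the origin. Hence any block of $n$ consecutive spacings, in a finite system or in (4.1), satisfies
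$$\sum_jg_j(t)\le\sum_jg_j(0)+w_n(t),\qquad\mathbb E\,w_n(t)\le Cn^{3/4}\sqrt t.\tag{B.1}$$
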